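\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assn}{Assumption}

\newcommand{\E}{\text{E}}
\newcommand{\Pp}{\text{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\w}{{\bf w}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RMS}{\text{RMS}}
\newcommand{\sep}{\text{sep}}

\begin{document}

\title{\Large \bf Estimating the error rate of distance and kernel classifiers at a nearly parametric rate under arbitrary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator of the actual misclassification probability of a trained classifier is constructed for high-dimensional, non-normal data. It needs no observations beyond those used for training. For the $U$-classifier of Ahmad and Pavlenko, its root mean squared error is $n^{-1/2}$ up to factors logarithmic in the sample sizes, the dimension and the precision of the data, whatever the distributions are. For kernel rules with an arbitrary kernel, the average-distance classifier and a split-sample $U$-classifier, the error is $O(n^{-1/2}\log^5 n)$ under no assumption at all. The exponent $1/2$ is shown to be optimal. In comparison, the classical distribution-free bound, for leave-one-out and a restricted class of kernels, is of order $n^{-1/4}$, and no cross-validation scheme is uniformly consistent for the $U$-classifier. The main tool is an estimator of the characteristic function of any distribution, evaluated at the sum of the same sample, with mean squared error $O(n^{-1}\log^3 n)$. The bounds extend to any number of populations.
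\end{abstract}

\section{Introduction}\label{sec:Intro}

The error rate of a classifier is to be estimated from its own training data, with no model for the populations. Let
\[
\x_{ik} \in \mathbb{R}^p, \quad k = 1, \ldots, n_i,
\]
be independent observations from distributions $\F_i$, $i = 1, \ldots, g$, where $p$ may be far larger than $n_i$. The \emph{actual error rate} $\epsilon_i$ is the conditional probability, given the samples, that the classifier built from them misclassifies a new observation from $\F_i$. An independent test sample of size $n_i$ would estimate it to within $n_i^{-1/2}$. We ask whether the training sample alone can do about as well.

\citet{AP16} introduce the $U$-classifier, a bias-adjusted nearest-centroid rule for this setting; see also \citet{CH09} and \citet{AY14}. They assess its error through asymptotic normality, through formulas for normal and elliptical populations and, on real data, through 3-fold cross-validation. \citet{WHSP14} give asymptotic approximations to the error of the Euclidean distance rule. Such formulas depend on the shape of the distributions, although the classifier is meant for data whose distributions are unknown.

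The distribution-free theory goes back to \citet{RW78} and \citet{DW79}; see \citet[Chs. 23--24]{DGL96}. For linear classifiers, resubstitution has error $O(\sqrt{p/n})$, which gives nothing when $p > n$. For kernel rules, \citet{DW79} show that leave-one-out has root mean squared error $O(n^{-1/4})$ if the non-zero values of the kernel are within a bounded ratio of one another. Reuse of the data costs cross-validation accuracy even for the majority rule \citep{NUW26}. Uniform stability gives $n^{-1/2}$ for Lipschitz losses \citep{BE02}, but the misclassification loss is not Lipschitz. For histogram rules the question is close to Good--Turing estimation, where smoothing is known to improve on leave-one-out \citep{AJOS13}. To our knowledge, no estimator was known to improve on $n^{-1/4}$ for distance or general kernel rules, uniformly over distributions in high dimension.

We show that the optimal rate is $n^{-1/2}$ up to logarithms. The starting point is the device behind the $U$-classifier, which replaces quadratic forms $\x_{ik}'\x_{ik}$ by bilinear forms in distinct vectors. A similar replacement turns a training observation into a valid test observation, provided it is chosen from the data and separately at each Fourier frequency.

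Sec.~\ref{sec:Two} constructs the estimator for two samples. Sec.~\ref{sec:Add} removes all assumptions for additive classifiers, and Sec.~\ref{sec:Low} gives lower bounds. The multi-sample case and applications follow in Secs.~\ref{sec:Multi} and \ref{sec:Appl}. Proofs are collected in the appendix. Throughout, $C$ denotes an absolute constant that may change from line to line, $\ii = \sqrt{-1}$, and $\RMS(X) = (\E|X|^2)^{1/2}$.

\section{The two-sample case}\label{sec:Two}

\subsection{Construction and motivation of the estimator}\label{subsec:Constr}

Up to a positive factor, the $U$-classifier is
\begin{equation}\label{eqn:U}
A(\x) = (\overline{\x}_1 - \overline{\x}_2)'\x - \frac{U_1 - U_2}{2}, \qquad U_i = \frac{1}{n_i(n_i - 1)}\sum_{k \neq r}\x_{ik}'\x_{ir},
\end{equation}
and $\x$ goes to population 1 exactly when $A(\x) > 0$. Thus $\epsilon_1 = 1 - \F_1\{A > 0\}$ and $\epsilon_2 = \F_2\{A > 0\}$. To estimate $\epsilon_i$, hold the other sample fixed and write $\F = \F_i$, $n = n_i$, $\z_j = \x_{ij}$. The task is then to estimate $H$, where
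\begin{equation}\label{eqn:Gen}
A(\x) = b(\x) + \sum_{j = 1}^n\kappa(\x, \z_j) - \theta, \qquad H = \F\{\x: A(\x) > 0\}.
\end{equation}
For $i = 1$ we have $b(\x) = -\overline{\x}_2'\x$, $\kappa(\x, \z) = \x'\z/n$ and $\theta = (U_1 - U_2)/2$. From now on the $\z_j$ may be iid on any measurable space, $b$ and $\kappa$ may be any known measurable real functions, and $\theta$ may be any statistic not involving $\x$. We take $n \geq 17$.

Using $\z_j$ as a test point requires a value for the term $\kappa(\z_j, \z_j)$. Resubstitution keeps this term and leave-one-out drops it, and both can fail (Sec.~\ref{sec:Low}). To find a better value, pass to the characteristic function of $A(\x) + \theta$ given the sample. At frequency $\omega$ it has the form
\begin{equation}\label{eqn:T}
T = \int f(\x)\prod_{j = 1}^n\chi(\x, \z_j)\,d\F(\x), \qquad |\chi| = 1,
\end{equation}
with $f = e^{\ii\omega b}$ and $\chi = e^{\ii\omega\kappa}$. We treat (\ref{eqn:T}) for any known measurable complex functions $f$ and $\chi$, with $f$ bounded and $|\chi| = 1$. Put $m = \lfloor(n - 1)/4\rfloor \geq 4$ and consider
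\begin{equation}\label{eqn:That}
\widehat{T} = \frac{1}{m}\sum_{k = 1}^m f(\z_k)\,c(\z_k)\prod_{j \leq n,\ j \neq k}\chi(\z_k, \z_j),
\end{equation}
in which $c(\z_k)$ takes the place of $\chi(\z_k, \z_k)$. Define
\[
\rho(\x, \y) = \int\chi(\x, \z)\overline{\chi(\y, \z)}\,d\F(\z), \qquad e(\x, \y) = c(\x) - \rho(\x, \y)\chi(\y, \x).
\]
The following lemma, proved in Appendix \ref{app:L1}, shows what is required of $c$.

\begin{lem}\label{lem:Id}
Let $c$ be a function with $|c| \leq 1$ determined by $\z_{m + 1}, \ldots, \z_n$. Conditionally on these observations,
\[
\E|\widehat{T} - T|^2 \leq \frac{4}{m}\int|f|^2d\F + \iint|f(\y)|^2\,|\rho(\x, \y)|^{m - 2}\,|e(\x, \y)|^2\,d\F(\x)\,d\F(\y).
\]
\end{lem}

The weight $|\rho|^{m - 2}$ is negligible unless $\chi(\x, \cdot)$ and $\chi(\y, \cdot)$ are almost proportional. So $c(\x)$ has to match only the values suggested by such close neighbours of $\x$, and neighbours can be sought in the rest of the sample. Write
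\[
\bu_l = \z_{m + l}, \quad \bv_l = \z_{2m + l}, \quad \widetilde{\bv}_l = \z_{3m + l} \quad (l = 1, \ldots, m), \qquad \w = \z_n.
\]
With $\eta(\x; \bv, \widetilde{\bv}) = \chi(\x, \bv)\overline{\chi(\x, \widetilde{\bv})}$, define a pseudo-distance, weights and the replacement value by
\begin{align}
D(\x, \y) &= \Big\{\sum_{l = 1}^m|\eta(\x; \bv_l, \widetilde{\bv}_l) - \eta(\y; \bv_l, \widetilde{\bv}_l)|^2\Big\}^{1/2},\nonumber\\
q_l(\x) &= \frac{\exp\{-D(\x, \bu_l)/\sqrt{\log m}\}}{\sum_{r = 1}^m\exp\{-D(\x, \bu_r)/\sqrt{\log m}\}},\nonumber\\
c(\x) &= \chi(\x, \w)\sum_{l = 1}^m q_l(\x)\,\eta(\bu_l; \x, \w).\label{eqn:c}
\end{align}
For the $U$-classifier, the $l$th term of (\ref{eqn:c}) replaces $\x'\x$ by $\x'\w + \bu_l'\x - \bu_l'\w$. The division into blocks is internal to the estimator. The classifier whose error is estimated still uses all $n$ observations.

Three ingredients have precedents. Lemma \ref{lem:Id} is a second-moment expansion in the manner of \citet{RW78}. Filling in a matrix entry from three others, using a similar row, appears in matrix completion \citep{LLSS16}. The weights $q_l$ are used for the same stability property as in the exponential mechanism of \citet{MT07}.

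\subsection{Accuracy of the estimator}\label{subsec:Acc}

The basic result is proved in Appendix \ref{app:T1}.

\begin{thm}\label{thm:CF}
Let $\widehat{T}$ be given by (\ref{eqn:That}) and (\ref{eqn:c}). For every $\F$, $f$ and $\chi$,
\[
\E|\widehat{T} - T|^2 \leq \frac{C\log^3 n}{n}\int|f|^2d\F.
\]
\end{thm}

For $f = 1$ and $\chi(\x, \z) = e^{\ii\x'\z}$, $T$ is the characteristic function of $\F$ at $\z_1 + \cdots + \z_n$. No stability is needed: changing one observation may change $T$ completely.

To return to probabilities, let $\psi$ be the continuous function that vanishes outside $[1/2, 2]$, equals 1 at 1, and is linear on $[1/2, 1]$ and on $[1, 2]$. Then
\begin{equation}\label{eqn:psi}
\sum_{a \in \mathbb{Z}}\psi(2^{-a}t) = 1(t > 0), \qquad \psi(t) = \int\widehat{\psi}(\omega)e^{\ii\omega t}d\omega, \qquad \int|\widehat{\psi}| < \infty,
\end{equation}
since $\widehat{\psi}$ is bounded and $O(\omega^{-2})$. Write $T(\omega)$ and $\widehat{T}(\omega)$ for the case $f = e^{\ii\omega b}$, $\chi = e^{\ii\omega\kappa}$. For an integer $B \geq 1$, we estimate $H$ by
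\begin{equation}\label{eqn:Hhat}
\widehat{H}_B = \text{Re}\sum_{|a| \leq B}\int\widehat{\psi}(\omega)\,e^{-\ii 2^{-a}\omega\theta}\,\widehat{T}(2^{-a}\omega)\,d\omega.
\end{equation}
This gives $\widehat{\epsilon}_1 = 1 - \widehat{H}_B$ from the first sample and $\widehat{\epsilon}_2 = \widehat{H}_B$ from the second. The number $B$ only has to cover the orders of magnitude that $A$ can take. Either one of the following assumptions supplies such a number.

\begin{assn}\label{assn:Grid}
In the unit in which the data are recorded, all $\F_i$ are supported on $\{-M, \ldots, M\}^p$ for a known integer $M \geq 1$.
\end{assn}

\begin{assn}\label{assn:Dens}
For a new observation $\x_0 \sim \F_i$, the unconditional law of $A(\x_0)$ has a density at most $K$, and $\E|A(\x_0)| \leq K$, for a known $K \geq 1$.
\end{assn}

Assumption \ref{assn:Grid} holds for any data recorded with finitely many digits, and leaves the shape of the distributions and the dependence among coordinates arbitrary. Assumption \ref{assn:Dens} is an alternative for continuous data. Only $\log M$ or $\log K$ enters the next theorem, proved in Appendix \ref{app:T2}.

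\begin{thm}\label{thm:U}
In the setting (\ref{eqn:Gen}), let $\x_0 \sim \F$ be a new observation and $\delta_B = \Pp\{A(\x_0) \in (0, 2^{-B}) \cup (2^B, \infty)\}$. For every $\F$,
\begin{equation}\label{eqn:GenBound}
\RMS(\widehat{H}_B - H) \leq \frac{CB\log^{3/2}n}{\sqrt{n}} + \sqrt{\delta_B}.
\end{equation}
In particular, for the $U$-classifier under Assumption \ref{assn:Grid}, the choice $B = \lceil\log_2(3pM^2n_1^2n_2^2)\rceil$ gives
\begin{equation}\label{eqn:UBound}
\RMS(\widehat{\epsilon}_i - \epsilon_i) \leq \frac{C\log(pMn_1n_2)\log^{3/2}n_i}{\sqrt{n_i}}, \qquad i = 1, 2.
\end{equation}
Under Assumption \ref{assn:Dens}, $B = \lceil\log_2(Kn_i)\rceil$ gives (\ref{eqn:UBound}) with $\log(Kn_i)$ in place of $\log(pMn_1n_2)$.
\end{thm}

The estimator can be computed in polynomial time. Each frequency costs $O(n^3)$ operations once the inner products are known. As $|\widehat{T}(\omega)| \leq 1$, replacing the sum and integral in (\ref{eqn:Hhat}) by $n$ random draws, with $a$ uniform and $\omega$ having density proportional to $|\widehat{\psi}|$, adds at most $CB/\sqrt{n}$ to the error.

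\section{Additive classifiers without assumptions}\label{sec:Add}

Call the classifier (\ref{eqn:Gen}) \emph{additive} if $\theta = 0$. In this case the factor $B$ can be removed. The difficulty is that $A(\x)$ may range over arbitrarily many orders of magnitude, which differ from one $\x$ to another. However, for a given $\x$ only a few of them matter, and these can be predicted before the whole sample is seen. This is the content of the next lemma. Its proof, in Appendix \ref{app:Scales}, uses dissociated sets as in inverse Littlewood--Offord theory \citep{TV09}.

\begin{lem}\label{lem:Scales}
Let $\xi_1, \ldots, \xi_n$ be iid real random variables, $\beta \in \mathbb{R}$ and $S = \beta + \sum_j\xi_j$. There are finite sets $\A_0, \ldots, \A_n \subset \mathbb{Z}$, with $\A_k$ a measurable function of $(n, \beta, \xi_1, \ldots, \xi_k)$ alone, such that for every distribution of the $\xi_j$:
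\begin{enumerate}
\item[(i)] $|\A_k| \leq C\log^2 n$;
\item[(ii)] $\Pp(\A_k \neq \A_n) \leq C(n - k)\log n/n$;
\item[(iii)] $\Pp\big\{\sum_{a \in \A_n}\psi(2^{-a}S) \neq 1(S > 0)\big\} \leq 1/n$.
\end{enumerate}
\end{lem}

Let $\A_k(\x)$ be these sets for $\beta = b(\x)$ and $\xi_j = \kappa(\x, \z_j)$. Put $\nu_h = \lfloor n2^{-h}\rfloor$ for $h = 0, \ldots, J$, where $J$ is the last index with $\nu_J \geq 17$, and
\[
Q_h(\x) = \sum_{a \in \A_{n - \nu_h}(\x)}\psi\{2^{-a}A(\x)\}, \qquad Q_{-1} = 0.
\]
Cancel common terms, list the remaining ones in increasing order of $a$, and pad with zeros. By (i), this gives
\begin{equation}\label{eqn:Incr}
Q_h(\x) - Q_{h - 1}(\x) = \sum_{r = 1}^L\sigma_{hr}(\x)\,\psi\{\lambda_{hr}(\x)A(\x)\}, \qquad L \leq C\log^2 n.
\end{equation}
The functions $\sigma_{hr} \in \{0, \pm 1\}$ and $\lambda_{hr} > 0$ are determined by the first $n - \nu_h$ observations. Holding those fixed, let $T_{hr}(\omega)$ and $\widehat{T}_{hr}(\omega)$ be the quantities of Theorem \ref{thm:CF} for the \emph{last} $\nu_h$ observations, with
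\[
\chi(\x, \z) = e^{\ii\omega\lambda_{hr}(\x)\kappa(\x, \z)}, \qquad f(\x) = \sigma_{hr}(\x)\,e^{\ii\omega\lambda_{hr}(\x)b(\x)}\prod_{j \leq n - \nu_h}\chi(\x, \z_j).
\]
The estimator is
\begin{equation}\label{eqn:HhatAdd}
\widehat{H} = \text{Re}\sum_{h = 0}^J\sum_{r = 1}^L\int\widehat{\psi}(\omega)\,\widehat{T}_{hr}(\omega)\,d\omega.
\end{equation}
Later levels have fewer observations available, but by (ii) they concern a correspondingly smaller part of the population. The two effects cancel, as shown in Appendix \ref{app:T3}.

\begin{thm}\label{thm:Add}
For every additive classifier and every distribution $\F$,
\[
\RMS(\widehat{H} - H) \leq \frac{C\log^5 n}{\sqrt{n}}.
\]
\end{thm}

The constant does not depend on the kernel, the dimension or the distribution, and no moments are required. The idea of reducing threshold functions to products of bounded factors is used for a different purpose, pseudorandom generation, by \citet{GKM18}.

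\section{Optimality and comparison with cross-validation}\label{sec:Low}

A \emph{cross-validation estimator} of $\epsilon_1$ is specified by a collection of sets $V \subset \{1, \ldots, n_1\}$ of a common size between 1 and $n_1 - 2$, chosen independently of the data. It averages, over $V$, the proportion of observations in $V$ misclassified by the classifier trained without them. Any part of the second sample may be left out too, as long as two observations remain. This covers leave-one-out, cross-validation with equal folds and the hold-out method. The following theorem is proved in Appendix \ref{app:T4}.

\begin{thm}\label{thm:Low}
Consider the $U$-classifier with $n = n_1 \geq 4$ and $n_2 \geq 2$.
\begin{enumerate}
\item[(a)] For every estimator $\widetilde{\epsilon}$, the supremum of $\RMS(\widetilde{\epsilon} - \epsilon_1)$ over distributions on $\{0, 1\}$ is at least $\{2(1 + \sqrt{n})\}^{-1} - n^{-1}$. The same holds for the additive classifier (\ref{eqn:AvDist}) below.
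\item[(b)] There are distributions satisfying Assumption \ref{assn:Grid} with $p = n^3 + 2$ and $M = n$ for which resubstitution and every cross-validation estimator satisfy $\E|\widetilde{\epsilon} - \epsilon_1| \geq 1/(12e) - o(1)$ as $n \to \infty$.
\item[(c)] There is a fixed pair of distributions on $\{-1, 0, 2\}$ for which leave-one-out has $\RMS(\widetilde{\epsilon} - \epsilon_1) \geq (32n)^{-1/4}$ for all even $n$.
\end{enumerate}
\end{thm}

By (a), Theorems \ref{thm:U} and \ref{thm:Add} are minimax up to their logarithmic factors. In case (b) with $n_2 = n$, the usual estimators are inconsistent, while (\ref{eqn:UBound}) is $O(n^{-1/2}\log^{5/2}n)$.

\section{The multi-sample case}\label{sec:Multi}

For $g$ populations, the $U$-classifier chooses the largest of the scores $A_i(\x) = \overline{\x}_i'\x - U_i/2$. Counting ties as errors,
\[
\epsilon_i = 1 - \F_i\Big\{\x: A_i(\x) - \max_{k \neq i}A_k(\x) > 0\Big\}.
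\]
Given the other samples, the maximum is a known function of $\x$ and can be absorbed into $b(\x)$ in (\ref{eqn:Gen}). This yields the following extension, proved in Appendix \ref{app:T5}.

\begin{thm}\label{thm:Multi}
Let $n_* = \max_k n_k$. Under Assumption \ref{assn:Grid}, the estimator based on (\ref{eqn:Hhat}) with $B = \lceil\log_2(3pM^2n_*^4)\rceil$ satisfies
\[
\RMS(\widehat{\epsilon}_i - \epsilon_i) \leq \frac{C\log(pMn_*)\log^{3/2}n_i}{\sqrt{n_i}}.
\]
If instead the scores are $A_i(\x) = \sum_k\kappa_i(\x, \x_{ik})$ for arbitrary kernels $\kappa_i$, the estimator based on (\ref{eqn:HhatAdd}) satisfies $\RMS(\widehat{\epsilon}_i - \epsilon_i) \leq Cn_i^{-1/2}\log^5 n_i$ for all distributions. Neither bound depends on $g$.
\end{thm}

\section{Applications}\label{sec:Appl}

\paragraph{\sc Example 1: Kernel rules} Let $(\x_j, y_j)$, $j \leq n$, be iid with labels $y_j = \pm 1$. The kernel rule predicts $+1$ when $S(\x) = \sum_j y_j\mathcal{K}(\x, \x_j) > 0$. Its actual error rate is
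\[
\Pp(y = 1) - \Pp\{y = 1, S(\x) > 0\} + \Pp\{y = -1, S(\x) > 0\},
\]
with probabilities taken over a new pair $(\x, y)$. A sample proportion estimates the first term. Each of the other two is of the form $H$, with $b = \theta = 0$ and kernel $1(y = \pm 1)\,y_j\mathcal{K}(\x, \x_j)$. Theorem \ref{thm:Add} therefore improves the rate $n^{-1/4}$ of \citet{DW79} to $n^{-1/2}\log^5 n$, for every real kernel $\mathcal{K}$, including Gaussian, signed and unbounded ones. The kernel may even be learned from the first half of the sample, since one can condition on that half.

\paragraph{\sc Example 2: Distance classifiers} The average-distance classifier
\begin{equation}\label{eqn:AvDist}
A(\x) = \frac{1}{n_2}\sum_k\|\x - \x_{2k}\|^2 - \frac{1}{n_1}\sum_k\|\x - \x_{1k}\|^2
\end{equation}
is additive, so Theorem \ref{thm:Add} applies. Next, replace $U_i$ in (\ref{eqn:U}) by the inner product of the means of the two halves of sample $i$, which has the same expectation as $U_i$. Given one half and the other sample, this split-sample $U$-classifier is additive in the remaining half. For $n_i \geq 34$, its error rates can thus be estimated to within $Cn_i^{-1/2}\log^5 n_i$, for all distributions and all $p$.

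\section{Discussion and conclusions}\label{sec:Disc}

For distance and kernel classifiers, the training sample estimates the actual error rate as accurately as a test sample of the same size, up to logarithmic factors. This needs neither normality nor conditions on the covariance matrices. Cross-validation does not have this property.

Some questions remain open. For the $U$-classifier with the complete $U$-statistic threshold, our bound keeps the factor $B$, and we have not proved the assumption-free form of Theorem \ref{thm:Add}. The best powers of $\log n$ are not determined. The constants from the proofs are large, and we make no claim about small samples. Finally, (\ref{eqn:HhatAdd}) involves a search over subsets of size $O(\log n)$, so it is not a polynomial-time procedure as it stands.

\appendix

\section{Scales of a Sum of Independent Variables}\label{app:Scales}

This section proves Lemma \ref{lem:Scales}. Let $d = \lceil 3\log_2 n\rceil$. For a finite set $I \subset \mathbb{R}$, put
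\[
\sep(I) = \min\Big\{\Big|\sum_{\gamma \in I}\varepsilon_\gamma\gamma\Big|: \varepsilon \in \{0, \pm 1\}^I,\ \varepsilon \neq 0\Big\}, \qquad \sep(\emptyset) = \infty.
\]
Let $\Xi_k = \{\xi_1, \ldots, \xi_k\}$, as a set. Let $\tau_k$ be the largest value of $\sep(I)$ over $d$-element subsets $I$ of $\Xi_k$, with $\tau_k = 0$ if there are none. Among the subsets $G$ of $\Xi_k$ with $\sep(G) > \tau_k$, let $G_k$ be one of largest size, with ties broken lexicographically by the sorted values. Passing to a subset cannot decrease $\sep$, so $|G_k| < d$. Define
\begin{align*}
\Gamma_k &= \Big\{\beta + \frac{j_0\tau_k}{4} + \sum_{\gamma \in G_k}j_\gamma\gamma:\ j_0, j_\gamma \in \mathbb{Z} \cap [-4n, 4n]\Big\},\\
\A_k &= \{a \in \mathbb{Z}:\ t/3 \leq 2^a \leq 3t \text{ for some } t \in \Gamma_k\}.
\end{align*}

\paragraph{Part (i).} We can choose $R \geq |\A_k|/5$ elements of $\A_k$ that are at least 5 apart. The corresponding elements of $\Gamma_k$ are positive with successive ratios at least $32/9 > 2$, so their $2^R$ subset sums are distinct. Each such sum is a combination of $\beta$, $\tau_k/4$ and the elements of $G_k$, with integer coefficients at most $4nR$ in modulus. Hence $2^R \leq (8nR + 1)^{d + 1}$, which forces $R \leq C\log^2 n$.

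\paragraph{Part (ii).} Let $W$ be the union of $G_n$ and the lexicographically first $d$-element set attaining $\tau_n$, if there is one. Then $|W| \leq 2d$, and $W$ is a symmetric function of the sample. If $W \subset \Xi_k$, then $\tau_k = \tau_n$ and consequently $G_k = G_n$, so $\A_k = \A_n$. Given the unordered sample, the order is uniformly random. A given element of $W$ is therefore missing from $\Xi_k$ with probability at most $(n - k)/n$, and $\Pp(\A_k \neq \A_n) \leq 2d(n - k)/n$.

\paragraph{Part (iii).} We first show that
\begin{equation}\label{eqn:Anti}
\Pp(|S| < \tau_n/2) \leq 1/n.
\end{equation}
Extend the sample to $2n$ iid variables, keeping $d$ fixed, so that $\tau_{2n} \geq \tau_n$. Condition on the sorted list of the $2n$ values. Then $S - \beta$ is distributed as the sum over a uniformly random $n$-subset of the positions in this list. If $\tau_{2n} = 0$, the event in (\ref{eqn:Anti}) does not occur. Otherwise, fix $d$ positions whose values attain $\tau_{2n}$. Two distinct subsets of positions that agree outside these $d$ have sums at least $\tau_{2n}$ apart. So at most $2^{2n - d}$ subsets give $|S| < \tau_{2n}/2$, and the conditional probability is at most
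\[
2^{2n - d}\Big/\binom{2n}{n} \leq (2n + 1)2^{-d} \leq 1/n.
\]

Now let $\xi \in \Xi_n \setminus G_n$. By maximality, $\sep(G_n \cup \{\xi\}) \leq \tau_n$. The combination attaining this value must involve $\xi$, because $\sep(G_n) > \tau_n$. Thus every $\xi_j$ is within $\tau_n$ of a $\{0, \pm 1\}$-combination of $G_n$. Summing over $j$,
\[
S = \beta + \sum_{\gamma \in G_n}j_\gamma\gamma + \zeta, \qquad |j_\gamma| \leq n, \quad |\zeta| \leq n\tau_n.
\]
Rounding $\zeta$ to a multiple of $\tau_n/4$ gives $t \in \Gamma_n$ with $|S - t| \leq \tau_n/8$.

If $S \leq 0$, both sides in (iii) vanish. If $S > 0$ and $S \geq \tau_n/2$, then $t \in [3S/4, 5S/4]$. Any $a$ with $\psi(2^{-a}S) \neq 0$ has $S/2 < 2^a < 2S$, hence $t/3 \leq 2^a \leq 3t$ and $a \in \A_n$. The two sides then agree by (\ref{eqn:psi}). The remaining case is covered by (\ref{eqn:Anti}). \qed

\section{Main Proofs}

\subsection{Proof of Lemma \ref{lem:Id}}\label{app:L1}

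Condition on $\z_{m + 1}, \ldots, \z_n$ and absorb $\prod_{j > m}\chi(\x, \z_j)$ into $f(\x)$, which leaves $|f|$ unchanged. All products now run over $j \leq m$. Let $Y_k$ be the $k$th summand in (\ref{eqn:That}). By exchangeability,
\[
\E|\widehat{T} - T|^2 = \frac{1}{m}\E|Y_1 - T|^2 + \frac{m - 1}{m}\E\big[(Y_1 - T)\overline{(Y_2 - T)}\big].
\]
Since $|Y_1| \leq |f(\z_1)|$ and $|T| \leq \int|f|d\F$, we have $\E|Y_1 - T|^2 \leq 4\int|f|^2d\F$.

For the second term, write
\[
\alpha = c(\x)\overline{\chi(\y, \x)}, \qquad \alpha^* = \overline{c(\y)}\chi(\x, \y), \qquad \rho = \rho(\x, \y),
\]
and let $\langle\phi\rangle = \iint f(\x)\overline{f(\y)}\,\phi(\x, \y)\,d\F(\x)d\F(\y)$. When $Y_1$ is present, we name $\z_1 = \x$, and this observation contributes the factor $\alpha$. When $\overline{Y_2}$ is present, we name $\z_2 = \y$, which contributes $\alpha^*$. Every other observation integrates out to $\rho$. Hence
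\begin{align*}
\E[Y_1\overline{Y_2}] &= \langle\alpha\alpha^*\rho^{m - 2}\rangle, & \E[Y_1\overline{T}] &= \langle\alpha\rho^{m - 1}\rangle,\\
\E[T\overline{Y_2}] &= \langle\alpha^*\rho^{m - 1}\rangle, & \E[T\overline{T}] &= \langle\rho^m\rangle,
\end{align*}
and so
\[
\E\big[(Y_1 - T)\overline{(Y_2 - T)}\big] = \big\langle\rho^{m - 2}(\alpha - \rho)(\alpha^* - \rho)\big\rangle.
\]
Because $|\chi| = 1$ and $\rho(\y, \x) = \overline{\rho(\x, \y)}$, we have $|\alpha - \rho| = |e(\x, \y)|$ and $|\alpha^* - \rho| = |e(\y, \x)|$. The lemma follows from the symmetry of $|\rho|$ and
\[
2|f(\x)f(\y)e(\x, \y)e(\y, \x)| \leq |f(\y)e(\x, \y)|^2 + |f(\x)e(\y, \x)|^2. \eqno\square
\]

\subsection{Proof of Theorem \ref{thm:CF}}\label{app:T1}

Put $\ell = \log m \geq 1$. The function (\ref{eqn:c}) meets the conditions of Lemma \ref{lem:Id}. It is therefore enough to show that, for every fixed $\y$,
\begin{equation}\label{eqn:Goal}
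\E\int|\rho(\x, \y)|^{m - 2}|e(\x, \y)|^2d\F(\x) \leq C\ell^3/m.
\end{equation}
Let $s(\x) = m\{1 - |\rho(\x, \y)|^2\} \in [0, m]$. As $m \geq 4$, we have $|\rho(\x, \y)|^{m - 2} \leq \exp\{-s(\x)/4\}$. Expanding the square gives, for any $\bu$,
\begin{equation}\label{eqn:Dist}
\iint|\eta(\bu; \bv, \widetilde{\bv}) - \eta(\y; \bv, \widetilde{\bv})|^2d\F(\bv)d\F(\widetilde{\bv}) = 2s(\bu)/m.
\end{equation}

\paragraph{Step 1: splitting the error.} From (\ref{eqn:c}),
\begin{align*}
e(\x, \y) ={}& \chi(\x, \w)\sum_l q_l(\x)\{\eta(\bu_l; \x, \w) - \eta(\y; \x, \w)\}\\
&+ \chi(\y, \x)\{\chi(\x, \w)\overline{\chi(\y, \w)} - \rho(\x, \y)\}.
\end{align*}
The second term has mean square $s(\x)/m$ over $\w$. Since $s\exp(-s/4) \leq 2$, it contributes at most $C/m$ to (\ref{eqn:Goal}). By convexity, the squared modulus of the first term is at most
\[
R(\x) = \sum_l q_l(\x)|\eta(\bu_l; \x, \w) - \eta(\y; \x, \w)|^2 \leq 4.
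\]
Outside $\mathcal{N} = \{\x: s(\x) \leq 4\ell\}$ the weight $|\rho|^{m - 2}$ is at most $1/m$. It remains to prove that $\E\int_{\mathcal{N}}R\,d\F \leq C\ell^3/m$.

\paragraph{Step 2: empirical and true distances.} For fixed $\bu$, the variable $Z = D^2(\bu, \y)/4$ is a sum of $m$ independent variables in $[0, 1]$, with $\E Z = s(\bu)/2$ by (\ref{eqn:Dist}). Hence $\E\exp(Z) \leq \exp\{s(\bu)\}$ and $\E\exp(-Z) \leq \exp\{-s(\bu)/4\}$. Call $\bu$ \emph{regular} if
\[
s(\bu) - 8\ell \leq D^2(\bu, \y) \leq 4s(\bu) + 8\ell.
\]
By Markov's inequality, a fixed $\bu$ fails to be regular with probability at most $2m^{-2}$. A regular point of $\mathcal{N}$ has $D(\bu, \y) \leq 5\sqrt{\ell}$.

Let $\mathcal{E}$ be the event that all the $\bu_l$ are regular and at least one of them lies in $\mathcal{N}$. The $\bu_l$ are independent of the pairs defining $D$, so
\[
\F(\mathcal{N})\Pp(\mathcal{E}^c) \leq 2/m + \F(\mathcal{N})\{1 - \F(\mathcal{N})\}^m \leq 3/m.
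\]
As $R \leq 4$, the event $\mathcal{E}^c$ and the irregular points $\x$ together contribute at most $C/m$ to $\E\int_{\mathcal{N}}R\,d\F$.

\paragraph{Step 3: moving the weights to $\y$.} For a regular $\x \in \mathcal{N}$, the triangle inequality gives $|D(\x, \bu_l) - D(\y, \bu_l)| \leq 5\sqrt{\ell}$ for all $l$. Hence $q_l(\x) \leq \exp(10)\,q_l(\y)$. Neither $q_l(\y)$ nor $\mathcal{E}$ depends on $\x$ or $\w$. After this replacement we may extend the integral to all $\x$, and integrate over $\x$ and $\w$ by (\ref{eqn:Dist}). The remaining contribution is at most
\begin{equation}\label{eqn:Last}
\frac{C}{m}\,\E\Big[1_{\mathcal{E}}\sum_l q_l(\y)\,s(\bu_l)\Big].
\end{equation}

On $\mathcal{E}$, some $\bu_r$ has $D(\y, \bu_r) \leq 5\sqrt{\ell}$, so $q_l(\y) \leq \exp\{5 - D(\y, \bu_l)/\sqrt{\ell}\}$ for all $l$. An index with $D(\y, \bu_l) > 7\ell^{3/2}$ therefore has $q_l(\y) \leq m^{-2}$. Since $s \leq m$, all such indices add at most 1 to the sum in (\ref{eqn:Last}). For the other indices, regularity gives $s(\bu_l) \leq 49\ell^3 + 8\ell$. The sum is thus at most $58\ell^3$, which proves (\ref{eqn:Goal}). \qed

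\subsection{Proof of Theorem \ref{thm:U}}\label{app:T2}

Let $\Psi_B(t) = \sum_{|a| \leq B}\psi(2^{-a}t)$ and $H_B = \int\Psi_B\{A(\x)\}d\F(\x)$. By (\ref{eqn:psi}) and Fubini's theorem, $H_B$ is the right side of (\ref{eqn:Hhat}) with $T$ in place of $\widehat{T}$. The factor containing $\theta$ has modulus one, however $\theta$ depends on the data. Therefore
\[
|\widehat{H}_B - H_B| \leq \sum_{|a| \leq B}\int|\widehat{\psi}(\omega)|\,|\widehat{T}(2^{-a}\omega) - T(2^{-a}\omega)|\,d\omega.
\]
Minkowski's inequality and Theorem \ref{thm:CF} give $\RMS(\widehat{H}_B - H_B) \leq CBn^{-1/2}\log^{3/2}n$.

Next, $0 \leq \Psi_B(t) \leq 1(t > 0)$, with equality on the right for $t \leq 0$ and for $2^{-B} \leq t \leq 2^B$. So $0 \leq H - H_B \leq 1$ and $\E(H - H_B)^2 \leq \E(H - H_B) \leq \delta_B$. This proves (\ref{eqn:GenBound}). Both mean square bounds can be averaged over the other sample.

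Under Assumption \ref{assn:Grid}, $2n_1n_2(n_1 - 1)(n_2 - 1)A(\x_0)$ is an integer and $|A(\x_0)| \leq 3pM^2$. Hence $\delta_B = 0$ for the stated $B$. Under Assumption \ref{assn:Dens}, the density bound and Markov's inequality give $\delta_B \leq 2K2^{-B} \leq 2/n_i$. \qed

\subsection{Proof of Theorem \ref{thm:Add}}\label{app:T3}

By (\ref{eqn:psi}) and (\ref{eqn:Incr}),
\[
\int Q_J\,d\F = \sum_{h = 0}^J\sum_{r = 1}^L\int\widehat{\psi}(\omega)\,T_{hr}(\omega)\,d\omega.
\]
For $h \geq 1$, $\sigma_{hr}(\x) = 0$ unless one of $\A_{n - \nu_h}(\x)$ and $\A_{n - \nu_{h - 1}}(\x)$ differs from $\A_n(\x)$. Apply Lemma \ref{lem:Scales}(ii) for each fixed $\x$ and integrate. As $\nu_{h - 1} \leq 3\nu_h$,
\[
\E\int\sigma_{hr}^2\,d\F \leq C\nu_h\log n/n.
\]
This also holds for $h = 0$, where $\nu_0 = n$. Now apply Theorem \ref{thm:CF} conditionally on the first $n - \nu_h$ observations and take expectations:
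\[
\E|\widehat{T}_{hr}(\omega) - T_{hr}(\omega)|^2 \leq \frac{C\log^3 n}{\nu_h}\cdot\frac{\nu_h\log n}{n} = \frac{C\log^4 n}{n}.
\]
There are $(J + 1)L \leq C\log^3 n$ pairs $(h, r)$. Minkowski's inequality gives $\RMS(\widehat{H} - \int Q_J\,d\F) \leq Cn^{-1/2}\log^5 n$.

Finally, $0 \leq Q_J \leq 1(A > 0)$ and $\nu_J \leq 33$. By Lemma \ref{lem: Scales}(ii)--(iii), for each $\x$ the probability that $Q_J(\x) \neq 1\{A(\x) > 0\}$ is at most $C\log n/n$. Hence $\E(H - \int Q_J\,d\F)^2 \leq C\log n/n$. \qed

\subsection{Proof of Theorem \ref{thm:Low}}\label{app:T4}

The $U$-classifier can be written as $2A(\x) = \Delta_2(\x) - \Delta_1(\x)$, where
\[
\Delta_i(\x) = \frac{1}{n_i(n_i - 1)}\sum_{k \neq r}(\x_{ik} - \x)'(\x_{ir} - \x).
\]
In each part $\F_2$ is a point mass, so the second sample carries no information.

\paragraph{Part (a).} Let $\F_1$ be Bernoulli$(\vartheta)$ and $\F_2$ the point mass at 1. For both classifiers $A(1) \leq 0$, and $A(0) > 0$ unless the whole first sample equals 1. Thus $\epsilon_1 = \vartheta$ except on that event, and
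\[
\E(\epsilon_1 - \vartheta)^2 = \vartheta^n(1 - \vartheta)^2 \leq n^{-2}.
\]
The minimax mean squared error for estimating $\vartheta \in [0, 1]$ from $n$ Bernoulli trials is $\{2(1 + \sqrt{n})\}^{-2}$ \citep{HL50}. The triangle inequality completes the proof.

\paragraph{Part (b).} Start in dimension two. Let $\F_2$ be the point mass at $(2, 0)'$. Let $\F_1$ put mass $1 - 1/n$ at the origin and mass $1/n$ at the outlier $(n - 1, n - 1)'$. If the classifier is trained on $k \leq n$ observations from $\F_1$, of which $j$ are outliers, then
\[
\Delta_2({\bf 0}) = 4, \qquad \Delta_1({\bf 0}) = \frac{2(n - 1)^2j(j - 1)}{k(k - 1)}.
\]
So the origin is classified correctly exactly when $j \leq 1$, or $j = 2$ and $k = n$. Let $N$ be the number of outliers in the full sample. Then $\Pp(N = 2) \to 1/(2e)$ and $\Pp(N = 3) \to 1/(6e)$.

Suppose $|V| \leq n/2$ and condition on $N = 2$, so that $\epsilon_1 \leq 1/n$. Each $V$ avoids both outliers with probability at least $1/4 - o(1)$, and then all its members are misclassified. Hence $\E|\widetilde{\epsilon} - \epsilon_1| \geq 1/(8e) - o(1)$.

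Suppose $|V| > n/2$ and condition on $N = 3$, so that $\epsilon_1 \geq 1 - 1/n$. Each $V$ contains at least two outliers with probability at least $1/2$, and then at most three of its members are misclassified. Hence $\E|\widetilde{\epsilon} - \epsilon_1| \geq 1/(12e) - o(1)$.

To defeat resubstitution as well, append $n^3$ coordinates. They are zero under $\F_2$. Under $\F_1$ they equal $n$ times an independent, uniformly chosen standard basis vector. With probability at least $1 - 1/n$, the sampled basis vectors are distinct. Inner products between distinct observations are then unchanged, and so are all cross-validation estimators, while $\epsilon_1$ changes by at most $n^{-2}$. The value of $A$ at each observation of the first sample, however, increases by $n$. When $N = 3$, its earlier value at the origin exceeded $-4$. Resubstitution therefore reports at most $3/n$, although $\epsilon_1 = 1 - o(1)$.

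\paragraph{Part (c).} Let $\F_1$ be uniform on $\{0, 2\}$ and $\F_2$ the point mass at $-1$. The point 2 is always classified correctly, as $\Delta_1(2) \leq 4 < 9 = \Delta_2(2)$. With probability $\binom{n}{n/2}2^{-n} \geq (2n)^{-1/2}$, exactly half of the first sample equals 2. Then $\Delta_1(0) = (n - 2)/(n - 1) < 1 = \Delta_2(0)$, so $\epsilon_1 = 0$. Deleting an observation equal to 0 changes $\Delta_1(0)$ to $n/(n - 1) > 1$, so leave-one-out reports $1/2$. Its mean squared error is at least $(2n)^{-1/2}/4 = (32n)^{-1/2}$. \qed

\subsection{Proof of Theorem \ref{thm:Multi}}\label{app:T5}

Condition on the samples other than the $i$th. Then $A = A_i - \max_{k \neq i}A_k$ has the form (\ref{eqn:Gen}), with $b = -\max_{k \neq i}A_k$, $\kappa(\x, \z) = \x'\z/n_i$ and $\theta = U_i/2$. At each $\x$ it equals $A_i(\x) - A_k(\x)$ for some $k$. As in Appendix \ref{app:T2}, its positive values therefore lie between $1/(2n_*^4)$ and $3pM^2$. Hence $\delta_B = 0$, and (\ref{eqn:GenBound}) gives the first claim. For additive scores $\theta = 0$, and Theorem \ref{thm:Add} gives the second. \qed

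\begin{thebibliography}{99}

\bibitem[Acharya et~al.(2013)]{AJOS13} Acharya, J., Jafarpour, A., Orlitsky, A. and Suresh, A. T. (2013). Optimal probability estimation with applications to prediction and classification. \emph{Proc. 26th Conference on Learning Theory}, 764--796.

\bibitem[Ahmad and Pavlenko(2016)]{AP16} Ahmad, M. R. and Pavlenko, T. (2016). A $U$-classifier for high-dimensional data under non-normality. arXiv:1608.00088.

\bibitem[Aoshima and Yata(2014)]{AY14} Aoshima, M. and Yata, K. (2014). A distance-based, misclassification rate adjusted classifier for multiclass, high-dimensional data. \emph{Ann. Inst. Statist. Math.} 66, 983--1010.

\bibitem[Bousquet and Elisseeff(2002)]{BE02} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2, 499--526.

\bibitem[Chan and Hall(2009)]{CH09} Chan, Y.-B. and Hall, P. (2009). Scale adjustments for classifiers in high-dimensional, low sample size settings. \emph{Biometrika} 96, 469--478.

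\bibitem[Devroye et~al.(1996)]{DGL96} Devroye, L., Gy\"orfi, L. and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer, New York.

\bibitem[Devroye and Wagner(1979)]{DW79} Devroye, L. and Wagner, T. J. (1979). Distribution-free performance bounds for potential function rules. \emph{IEEE Trans. Inform. Theory} 25, 601--604.

\bibitem[Gopalan et~al.(2018)]{GKM18} Gopalan, P., Kane, D. M. and Meka, R. (2018). Pseudorandomness via the discrete Fourier transform. \emph{SIAM J. Comput.} 47, 2451--2487.

\bibitem[Hodges and Lehmann(1950)]{HL50} Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. \emph{Ann. Math. Statist.} 21, 182--197.

\bibitem[Lee et~al.(2016)]{LLSS16} Lee, C. E., Li, Y., Shah, D. and Song, D. (2016). Blind regression: nonparametric regression for latent variable models via collaborative filtering. \emph{Advances in Neural Information Processing Systems} 29.

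\bibitem[McSherry and Talwar(2007)]{MT07} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{Proc. 48th IEEE Symposium on Foundations of Computer Science}, 94--103.

\bibitem[Nachum et~al.(2026)]{NUW26} Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of $k$-fold cross-validation via majority. arXiv:2605.25859.

\bibitem[Rogers and Wagner(1978)]{RW78} Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.} 6, 506--514.

\bibitem[Tao and Vu(2009)]{TV09} Tao, T. and Vu, V. H. (2009). Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann. of Math.} 169, 595--632.

\bibitem[Watanabe et~al.(2014)]{WHSP14} Watanabe, H., Hyodo, M., Seo, T. and Pavlenko, T. (2014). Asymptotic properties of the misclassification errors for Euclidean distance discriminant rule in high-dimensional data. arXiv:1403.0329.

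\end{thebibliography}

\end{document}
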